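# INTERIOR PROXIMAL METHODS FOR QUASIMONOTONE VARIATIONAL INEQUALITIES WITHOUT MINTY SOLUTIONS: A CHARACTERIZATION BY QUADRICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which proximal distances allow the inexact proximal point algorithm to treat quasimonotone variational inequalities that may have no Minty solution. We work in dimension $n\ge2$, with smooth nondegenerate proximal distances whose induced distance gives a strict three point inequality, dominates the squared norm and is continuous up to the boundary. We prove that the cluster points of all bounded runs are solutions, for every locally bounded, closed, convex-valued quasimonotone mapping, if and only if the induced distance is the Bregman distance of a function whose graph lies on a quadric. The logarithmic-quadratic distance has this property. When it fails, there is a $C^\infty$ quasimonotone problem on which all runs with small steps and errors, started in a certain open set, stay away from the solutions. In the quadric case we also obtain linear and superlinear rates for continuous mappings, under a growth condition at an interior cluster point.

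**Key Words and Phrases:** Variational inequalities, quasimonotone mappings, proximal distances, Bregman distances, Minty solutions, quadrics.

**2020 Mathematics Subject Classification:** 90C33, 65K15, 53A15.

## 1. Introduction

We consider the Variational Inequality Problem (VIP) for a mapping $T$ on the closure $\overline C$ of an open convex set $C\subset\mathbb R^n$. Its applications to optimization, complementarity and equilibrium models are described by Facchinei and Pang [7].

Our subject is the proximal point method with a proximal distance, in the sense of Auslender and Teboulle [2]. The choice of the distance deserves attention for two reasons:

- It keeps the iterates inside $C$, so that the subproblems are equations. Several competing families do this, among them Bregman distances, $\varphi$-divergences and the logarithmic-quadratic distance [3].
- The same geometries underlie explicit methods, such as mirror-prox [12] and optimistic multiplicative weights [14].

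For quasimonotone mappings, interior proximal methods were analyzed by Brito et al. [5], Langenberg [10] and Papa Quiroz et al. [16]. Papa Quiroz and Cruzado Acuña [15] added a relative error criterion and rates of convergence. These analyses rest on a Fejér inequality with respect to a *Minty solution*, that is, a point $x^*\in\overline C$ such that
$$\langle u,x-x^*\rangle\ge0\qquad\forall x\in C,\ \forall u\in T(x).$$
In [15] such a point is supplied by assumption (H2)′, which asks for a solution with a nonzero value of $T$. Minty solutions are also assumed for projection methods [11, 18], for non-Euclidean extragradient methods [6], and in the polynomial-time solvability theorem of Anagnostides et al. [1].

However, a quasimonotone problem need not have a Minty solution, see Konnov [9]. This raises the question of whether the assumption is needed by the algorithm of [15] or only by its analysis. We show that the answer depends on the distance, and we find the exact condition. For $n\ge2$, under the conditions (D1) and (D2) on the distance stated in Section 2, the following are equivalent (Theorem 4.3):

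- For every locally bounded, closed, convex-valued quasimonotone mapping, all cluster points of bounded runs are solutions.
- The induced distance satisfies $H(x,y)H(y,z)H(z,x)=H(y,x)H(z,y)H(x,z)$.
- $H$ is the Bregman distance of a function whose graph lies on a quadric.

This separates families that the existing theory treats together. On the nonnegative orthant the logarithmic-quadratic method needs no Minty solution. In contrast, every smooth nondegenerate Bregman proximal distance on the orthant, and every such $\varphi$-divergence, fails on some smooth quasimonotone problem. The failure persists for all sufficiently small steps, for which the subproblems have unique solutions.

Section 2 contains the definitions and the geometric lemmas. Section 3 recalls the algorithm. Section 4 proves the characterization, and Section 5 gives rates of convergence. Section 6 compares the results with earlier work.

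## 2. Preliminaries

Throughout, $n\ge2$, the set $C\subset\mathbb R^n$ is nonempty, open and convex, and $\operatorname{bd}(C)$ is its boundary. For a differentiable function $h$ we write
$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

**Definition 2.1.** ([2, 15]) A function $d:\mathbb R^n\times C\to[0,+\infty]$ is a *proximal distance* if, for every $y\in C$, the following hold:

- $d(\cdot,y)$ is lower semicontinuous, strictly convex, coercive, and of class $C^1$ on $C$;
- its domain is contained in $\overline C$, and the domain of its subdifferential is $C$;
- $d(y,y)=0$.

In particular, $\nabla_1d(y,y)=0$.

**Definition 2.2.** A function $H:C\times C\to[0,+\infty)$ with $H(a,a)=0$ is an *induced distance* for $d$, with constant $\gamma\in[0,1]$, if
$$\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)-\gamma H(b,a)\qquad\forall a,b,c\in C. \tag{2.1}$$

We use two conditions on the distance.

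**(D1)** $\nabla_1d$ is of class $C^2$ on $C\times C$, and $g(x):=\nabla_1^2d(x,x)$ is positive definite for every $x\in C$.

**(D2)** $d$ has an induced distance $H$ with $\gamma>0$. There is $\theta>0$ such that $\|x-y\|^2\le\theta H(x,y)$, and each $H(\cdot,y)$ extends continuously to $\overline C$.

The inequalities in (D2) are conditions (Iii) and (Iviii) of [15]. By continuity, (2.1) then holds for all $c\in\overline C$.

**Remark 2.1.** Both conditions hold for $d=H=D_h$ when $h$ is strongly convex, essentially smooth, of class $C^3$ on $C$ and continuous on $\overline C$. An example is the entropy on a simplex, considered in its affine hull. They also hold for the logarithmic-quadratic distance on $\mathbb R^n_{++}$,
$$d(x,y)=\sum_i\Big[\frac{\nu_1}{2}(x_i-y_i)^2+\nu_2\Big(y_i^2\ln\frac{y_i}{x_i}+x_iy_i-y_i^2\Big)\Big],\qquad \nu_1>\nu_2>0 .$$
Here $H(x,y)=\frac{\nu_1+\nu_2}2\|x-y\|^2$ and $\gamma=\frac{\nu_1-\nu_2}{\nu_1+\nu_2}$, see [3]. Applied to slack variables, this gives a proximal distance with quadratic $H$ on any full-dimensional polyhedron that contains no line.

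**Lemma 2.1.** *Suppose that (D1) holds and $H$ is an induced distance for $d$. Then $H=D_h$ for a function $h\in C^3(C)$ with $\nabla^2h=g$.*

*Proof.* Applying (2.1) to $(a,b)$ and to $(b,a)$ gives
$$\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)\le\langle a-c,\nabla_1d(a,b)\rangle .$$
Since $\nabla_1d$ vanishes on the diagonal, both bounds equal $\langle g(b)(b-c),a-b\rangle+o(\|a-b\|)$ as $a\to b$. Hence $\nabla_2H(c,b)=g(b)(b-c)$.

Subtracting these identities for different $c$ shows that every column of $g$ is a gradient field. Since $g$ is symmetric and $C^1$, the Poincaré lemma gives $g=\nabla^2h$ with $h\in C^3(C)$. Finally, $H(c,\cdot)$ and $D_h(c,\cdot)$ have the same gradient and both vanish at $c$. $\square$

We call $h$ the *kernel* of $d$. Under (D2) it is strongly convex and extends continuously to $\overline C$. In the rest of this section, $h$ is any $C^3$ function on $C$ with positive definite Hessian $g$, and $H=D_h$.

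**Definition 2.3.** The function $h$ is a *quadric kernel* if some nonzero polynomial $Q(x,t)$ of degree at most two satisfies $Q(x,h(x))=0$ on $C$.

For such a polynomial we write $\hat x=(x,h(x))$ and
$$\mu(x)=-\partial_tQ(\hat x),\qquad \sigma=\partial_t^2Q,\qquad B(x,y)=\tfrac12\nabla^2Q[\hat x-\hat y,\hat x-\hat y].$$

**Lemma 2.2.** *Let $h$ be a quadric kernel.*

i) *After replacing $Q$ by $-Q$ if necessary, $\mu>0$ on $C$ and*
$$\mu(y)H(x,y)=B(x,y)=\mu(x)H(y,x)\qquad\forall x,y\in C. \tag{2.2}$$

ii) *Suppose also that $h$ is strongly convex and continuous on $\overline C$, so that $\mu$ and $B$ extend continuously. If $\mu$ vanishes at some $\xi\in\overline C$, then $\sigma\ne0$. If $\mu(\xi)=\mu(\xi')=B(\xi,\xi')=0$, then $\xi=\xi'$.*

*Proof.* i) Differentiating $Q(\hat y)=0$ gives $\nabla Q(\hat y)=\mu(y)(\nabla h(y),-1)$. Taylor's formula therefore yields
$$0=Q(\hat x)-Q(\hat y)=-\mu(y)H(x,y)+B(x,y).$$
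Since $B$ is symmetric, (2.2) follows.

As $H>0$ off the diagonal, $\mu$ either has a constant strict sign or vanishes identically. In the second case the affine function $\partial_tQ$ vanishes on the graph of a strictly convex function, so it is zero. Then $Q$ does not depend on $t$ and vanishes on $C$, which gives $Q=0$, a contradiction.

ii) If $\mu(\xi)=0$, Taylor's formula at $\hat\xi$ gives $B(\xi,y)=-\langle\nabla_xQ(\hat\xi),y-\xi\rangle$. If moreover $\sigma=0$, then $\mu$ is also an affine function vanishing at $\xi$. Thus $H(\xi,\cdot)=B(\xi,\cdot)/\mu$ is constant on every segment $(\xi,y]$ with $y\in C$. This is impossible, because its derivative at $y$ in the direction $y-\xi$ is $\langle g(y)(y-\xi),y-\xi\rangle>0$.

Now let $\mu(\xi)=\mu(\xi')=B(\xi,\xi')=0$, and let $(m,t_0)$ be the midpoint of $\hat\xi$ and $\hat\xi'$. Both $Q$ and $\partial_tQ$ are affine on the segment $[\hat\xi,\hat\xi']$ and vanish at its ends. Hence $Q(m,t)=\frac\sigma2(t-t_0)^2$, and so $h(m)=t_0=\frac12(h(\xi)+h(\xi'))$. Strong convexity gives $\xi=\xi'$. $\square$

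**Remark 2.2.** For a quadratic kernel, $\mu$ is constant. For $h(x)=-\sqrt{1-\|x\|^2}$ on the unit ball we may take $\mu=-h$. Then $1+H(x,y)/\mu(x)$ is the hyperbolic cosine of the distance between $x$ and $y$ in the Klein model of hyperbolic space.

The next lemma is a form of the classical Maschke–Pick–Berwald theorem, see [13]. We give a proof because $h$ is only of class $C^3$.

**Lemma 2.3.** *Suppose that, for every $x\in C$ and every $g(x)$-orthonormal pair $e,f$,*
$$\nabla^3h(x)[e,e,e]=3\,\nabla^3h(x)[e,f,f]. \tag{2.3}$$
*Then $h$ is a quadric kernel.*

*Proof.* Put $a=\frac1{n+2}\nabla\ln\det g$. Completing $e$ to a $g$-orthonormal basis and taking a trace, we obtain
$$(n+2)\langle a,e\rangle=\Big(1+\frac{n-1}3\Big)\nabla^3h[e,e,e].$$
Thus $\nabla^3h[v,v,v]=3\langle a,v\rangle\langle gv,v\rangle$ for every $v$. By polarization,
$$\partial_lg_{ij}=a_ig_{jl}+a_jg_{il}+a_lg_{ij}.$$

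Let $\mu=(\det g)^{-1/(n+2)}$ and $c=\mu a=-\nabla\mu$. On a small ball we use $\zeta=\nabla h(x)$ as coordinates and denote $\zeta$-derivatives by commas. The last identity becomes
$$(\mu g_{ij})_{,l}=c_i\delta_{jl}+c_j\delta_{il}. \tag{2.4}$$
Equality of mixed derivatives, in the sense of distributions, gives
$$c_{i,m}\delta_{jl}+c_{j,m}\delta_{il}=c_{i,l}\delta_{jm}+c_{j,l}\delta_{im}.$$
Setting $j=l$ and summing, we get $c_{i,m}=\sigma\delta_{im}$, where $\sigma=\frac1n\sum_jc_{j,j}$. Given $m$, choose $i\ne m$. Then $\sigma_{,m}=c_{i,im}=c_{i,mi}=0$, so $\sigma$ is constant. Therefore
$$c=\sigma\zeta+b,\qquad \mu=b_0-\sigma h-\langle b,x\rangle$$
for some $b\in\mathbb R^n$ and $b_0\in\mathbb R$.

The function $\Phi=\frac\sigma2h^2+(\langle b,x\rangle-b_0)h$ has $x$-Hessian
$$\nabla^2\Phi=-\mu g+\sigma\zeta\zeta^{\top}+\zeta b^{\top}+b\zeta^{\top},$$
which is constant by (2.4). Hence $\Phi$ is a polynomial of degree at most two. On the ball, the graph of $h$ lies in the zero set of
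$$Q(x,t)=\tfrac\sigma2t^2+(\langle b,x\rangle-b_0)t-\Phi(x),$$
and there $\partial_tQ=-\mu\neq0$. By the implicit function theorem, $h$ is real analytic near every point. Since $C$ is connected, any one of these local relations holds on all of $C$. $\square$

**Definition 2.4.** A mapping $T$ is *quasimonotone* if, for all $u\in T(x)$ and $v\in T(y)$, the numbers $\langle u,y-x\rangle$ and $\langle v,x-y\rangle$ are not both positive.

## 3. Inexact proximal method

Given $T:\overline C\rightrightarrows\mathbb R^n$, the (VIP) asks for $x^*\in\overline C$ and $u^*\in T(x^*)$ such that
$$\langle u^*,x-x^*\rangle\ge0\qquad\forall x\in\overline C .$$
A point of $C$ is a solution exactly when it is a zero of $T$. We study the Inexact Proximal Point algorithm of [15].

**(IPP) Algorithm**

**Initialization:** Choose $x^0\in C$, parameters $0<\lambda_k\le\overline\lambda$, and tolerances $\eta_k\ge0$ with $\sum_k\eta_k^2<+\infty$.

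**Main Steps:** For $k\ge1$, compute $x^k\in C$ and $u^k\in T(x^k)$ satisfying
$$u^k+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k,\qquad \|e^k\|\le\lambda_k\eta_k\sqrt{H_k}, \tag{3.1}$$
where $H_k:=H(x^k,x^{k-1})$.

**Remark 3.1.** A *run* is an infinite sequence satisfying (3.1). It is *exact* if every $e^k$ is zero, a notion that does not involve $H$. If $x^k=x^{k-1}$, then $u^k=0$, so $x^k$ is a solution and the run can be continued as a constant sequence.

**Remark 3.2.** Our condition on the tolerances is weaker than the condition $\sum\eta_k<+\infty$ of [15]. As in that paper, the positive results take the existence of the iterates as given. They concern bounded runs, which is no restriction when $C$ is bounded.

Our assumption on the mapping is the following.

**(H)** $T$ is quasimonotone and locally bounded, its graph is closed, and its values are convex.

## 4. Global convergence

We first prove that quadric kernels are sufficient, and then that they are necessary.

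Assume (D2). From (2.1) and (3.1), for every $c\in\overline C$,
$$\frac1{\lambda_k}\langle u^k,x^k-c\rangle\le H(c,x^{k-1})-H(c,x^k)-\gamma H_k+\eta_k\sqrt{H_k}\,\|x^k-c\|. \tag{4.1}$$
For a bounded run of diameter $D$, put
$$\beta_k=\frac{\eta_k^2D^2}{2\gamma},\qquad E=\sup_kH(x^k,x^0)+2\sum_k\beta_k<+\infty .$$
If $c$ lies in the closure of the run, Young's inequality gives
$$\langle u^k,x^k-c\rangle\ge0\quad\Longrightarrow\quad H(c,x^k)\le H(c,x^{k-1})-\frac\gamma2H_k+\beta_k. \tag{4.2}$$

Without a Minty solution, we have no fixed point $c$ to use in (4.2). We compare the iterates with one another instead.

**Proposition 4.1.** *Assume (D2), and suppose that some $\omega:C\to(0,+\infty)$ satisfies*
$$\omega(x)H(x,y)=\omega(y)H(y,x)\qquad\forall x,y\in C. \tag{4.3}$$
*Let $T$ be quasimonotone, let $\{x^k\}$ be a bounded run, and write $\omega_k=\omega(x^k)$. Then, for $0\le m\le N$,*
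$$\omega_NH(x^N,x^m)+\frac\gamma2\Big(\min_{k\le N}\omega_k\Big)\sum_{k=1}^mH_k\le E\max_{k\le N}\omega_k. \tag{4.4}$$

*Proof.* Define $S(i,j)=\omega_jH(x^j,x^i)=\omega_iH(x^i,x^j)$. For $i,j\ge1$, quasimonotonicity gives $\langle u^i,x^i-x^j\rangle\ge0$ or $\langle u^j,x^j-x^i\rangle\ge0$. By (4.2), at least one of the following holds:
$$S(i,j)\le S(i-1,j)-\omega_j\Big(\frac\gamma2H_i-\beta_i\Big),$$
$$S(i,j)\le S(i,j-1)-\omega_i\Big(\frac\gamma2H_j-\beta_j\Big).$$

Start at $(m,N)$. Repeatedly lower an index for which the corresponding inequality holds, until one index is zero. The final value of $S$ is $\omega_lH(x^l,x^0)$ for some $l\le N$. The index that reaches zero has passed through all of $m,m-1,\dots,1$, so each of $H_1,\dots,H_m$ occurs at least once. Each $\beta_k$ occurs at most twice. Adding the inequalities gives (4.4). $\square$

**Theorem 4.1.** *Assume (D1), (D2) and (H), and let the kernel of $d$ be a quadric kernel. Then every bounded run satisfies $\sum_kH_k<+\infty$, and all its cluster points solve the (VIP).*

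*Proof.* By Lemma 2.2, condition (4.3) holds with $\omega=1/\mu$. The functions $\mu$ and $B$ are continuous up to the boundary, so they are bounded on bounded sets.

*Step 1: summability.* If $\inf_k\mu(x^k)>0$, take $m=N$ in (4.4) and let $N\to\infty$.

Suppose now that $\inf_k\mu(x^k)=0$. There are infinitely many $N$ with $\omega_N=\max_{k\le N}\omega_k$. Along a subsequence of them, $x^N\to\xi$ with $\mu(\xi)=0$. Inequality (4.4) gives $H(\xi,x^m)\le E$, that is,
$$0\le B(\xi,x^m)\le E\mu(x^m)\qquad\forall m.$$
By Lemma 2.2 ii), $\xi$ is the only cluster point at which $\mu$ vanishes.

For $c\in C$ we have $H(c,x^k)=B(c,x^k)/\mu(x^k)$ and $B(c,\xi)=\mu(c)H(\xi,c)>0$. This gives the following property.

(∗) For each $c\in C$, the sequence $H(c,x^k)$ is unbounded, and $x^k\to\xi$ along every subsequence on which $H(c,x^k)\to+\infty$.

Fix $i\ge1$, and consider the indices $k$ at which $H(x^i,x^k)-\sum_{l\le k}\beta_l$ exceeds all its previous values. By (∗), there are infinitely many of them, and $x^k\to\xi$ along them. At these indices the conclusion of (4.2) fails for $c=x^i$, so $\langle u^k,x^i-x^k\rangle>0$. Quasimonotonicity gives $\langle u^i,x^i-x^k\rangle\ge0$, and in the limit
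$$\langle u^i,x^i-\xi\rangle\ge0 .$$
Since $i$ is arbitrary, (4.2) applies with $c=\xi$ at every iteration. Summation gives $\sum H_k<+\infty$.

*Step 2: a cluster point $\bar x$ with $\mu(\bar x)>0$.* By (H), along a subsequence we have $x^k\to\bar x$ and $u^k\to\bar u\in T(\bar x)$. Since $\|x^k-x^{k-1}\|^2\le\theta H_k\to0$, also $x^{k-1}\to\bar x$ along it. For every $c\in\overline C$, the function $B(c,\cdot)/\mu$ is continuous at $\bar x$. Hence $H(c,x^{k-1})-H(c,x^k)\to0$ along the subsequence. As $\lambda_k\le\overline\lambda$, inequality (4.1) yields $\langle\bar u,\bar x-c\rangle\le0$.

*Step 3: a cluster point at which $\mu$ vanishes.* This must be the point $\xi$ of Step 1. Fix $c\in C$. As in [15, Theorem 4.1], we use indices at which $H(c,x^k)$ increases. By (∗), there is a subsequence with $H(c,x^k)\ge H(c,x^{k-1})$ and $x^k\to\xi$. Along it, (4.1) gives $\limsup\langle u^k,x^k-c\rangle\le0$. By (H),
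$$\max_{u\in T(\xi)}\langle u,c-\xi\rangle\ge0\qquad\forall c\in C.$$
The set $T(\xi)$ is compact and convex. The minimax theorem therefore provides one $\bar u\in T(\xi)$ with $\langle\bar u,c-\xi\rangle\ge0$ for all $c\in C$, and hence for all $c\in\overline C$. $\square$

We turn to necessity. With small steps, the algorithm follows the vector field $-g^{-1}T$. When the kernel is not a quadric kernel, we construct a region without solutions that no accurate discretization of this field can leave.

**Theorem 4.2.** *Let $h\in C^3(C)$ have positive definite Hessian $g$, and suppose that $h$ is not a quadric kernel. Then there exist a quasimonotone $C^\infty$ mapping $T:\mathbb R^n\to\mathbb R^n$ with compact support, a compact set $K\subset C$ with nonempty interior, and $\epsilon>0$ such that $T$ has no zero in $K$ and*
$$x\in K,\quad 0<t\le\epsilon,\quad \|x^+-x+t\,g(x)^{-1}T(x)\|\le\epsilon t\quad\Longrightarrow\quad x^+\in K. \tag{4.5}$$

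*Proof. Step 1: normalization.* By Lemma 2.3, identity (2.3) fails at some point, for some orthonormal pair.

The assertion is unchanged if we add an affine function to $h$, or multiply $h$ and $T$ by the same positive constant. It is also unchanged, up to the value of $\epsilon$, under a substitution $x=x_0+L\tilde x$ with $L$ invertible and $T$ replaced by $L^\top T$. We may thus assume that the point is $0$, that $h(0)=0$, $\nabla h(0)=0$ and $g(0)=I$, and that the pair is $e_1,e_2$. For the same reason, it suffices to treat $h_r(x)=r^{-2}h(rx)$ for one small $r>0$.

Put $A=\nabla^3h(0)$, and let $A[x]$ be the matrix of the form $A[x,\cdot,\cdot]$. As $r\to0$, the Hessian $g_r$ of $h_r$ satisfies
$$g_r(x)^{-1}=I-rA[x]+o(r)\qquad\text{uniformly for }\|x\|\le3. \tag{4.6}$$

*Step 2: the mapping.* Let $e(\alpha)=e_1\cos\alpha+e_2\sin\alpha$ and $f(\alpha)=e'(\alpha)$. Write $x=\rho e(\alpha)+w$, with $\rho\ge0$ and $w\perp e_1,e_2$. The map $Jx=\rho f(\alpha)$ is linear and skew-symmetric. Define
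$$p(\alpha)=A[e,e,e]-3A[e,f,f],\qquad \kappa=\frac1{6\pi}\int_0^{2\pi}p^2\,d\alpha,\qquad P(x)=\rho\,p(\alpha).$$
Then $p(\alpha+\pi)=-p(\alpha)$, and $\kappa>0$ because $p(0)\ne0$. On $\{\rho>0\}$ the gradient $\nabla P=pe+p'f$ is bounded, and $\langle\nabla P(x),x\rangle=P(x)$. Set
$$F(x)=Jx+r^2\nabla P(x)+\kappa r^3\|x\|^2x .$$

Fix any $R>0$, take $r<R/3$, and let
$$O=\{\rho>\tfrac14,\ \|x\|<R/r\},\qquad K_0=\{\rho\ge\tfrac13,\ \|x\|\le3\}.$$
Choose a $C^\infty$ function $\chi\ge0$ that is positive exactly on $O$ and equals $1$ on $K_0$. Define $T=\chi F$ on $O$, and $T=0$ elsewhere. For small $r$ we have $\langle F,f\rangle=\rho+r^2p'>0$ on $O$, so $T$ has no zero in $O$.

*Step 3: $T$ is quasimonotone for small $r$.* In this step $c$ denotes constants depending only on $p$.

The function
$$\delta\mapsto p(\alpha+\delta)-p(\alpha)\cos\delta-p'(\alpha)\sin\delta$$
is $O(\delta^2)$ uniformly in $\alpha$, and it changes sign when $\delta$ is replaced by $\delta+\pi$. Its absolute value is therefore at most $c\sin^2\delta$.

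Let $x,\tilde x\in O$, and put $s=\langle Jx,\tilde x\rangle=\rho\tilde\rho\sin(\tilde\alpha-\alpha)$. The preceding bound says that
$$|P(\tilde x)-\langle\nabla P(x),\tilde x\rangle|\le c\tilde\rho\sin^2(\tilde\alpha-\alpha).$$
Adding the same estimate with $x$ and $\tilde x$ exchanged, and using $\rho,\tilde\rho>\frac14$, we get
$$|\langle\nabla P(x)-\nabla P(\tilde x),x-\tilde x\rangle|\le c\,\frac{\rho+\tilde\rho}{(\rho\tilde\rho)^2}\,s^2\le cs^2. \tag{4.7}$$

A violation of quasimonotonicity requires $x,\tilde x\in O$ with
$$\langle F(x),\tilde x-x\rangle>0,\qquad\langle F(\tilde x),x-\tilde x\rangle>0. \tag{4.8}$$
Put $m=\max\{\|x\|,\|\tilde x\|\}\in(\frac14,\frac Rr)$. The contributions of $J$ to the two expressions in (4.8) are $s$ and $-s$. Thus (4.8) forces
$$|s|\le c(r^2+r^3m^3)\|x-\tilde x\|.$$
We also have
$$\langle\|x\|^2x-\|\tilde x\|^2\tilde x,\,x-\tilde x\rangle=\tfrac12(\|x\|^2+\|\tilde x\|^2)\|x-\tilde x\|^2+\tfrac12(\|x\|^2-\|\tilde x\|^2)^2 .$$
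Combining these two relations with (4.7),
$$\begin{aligned}\langle F(x)-F(\tilde x),x-\tilde x\rangle&\ge\Big(\frac\kappa2r^3m^2-c(r^6+r^8m^6)\Big)\|x-\tilde x\|^2\\&\ge r^3m^2\Big(\frac\kappa2-c(16r^3+rR^4)\Big)\|x-\tilde x\|^2 .\end{aligned}$$
For small $r$ this is nonnegative, whereas the sum of the inequalities (4.8) says that it is negative. Hence $T$ is quasimonotone.

*Step 4: two slowly varying functions.* We use the method of averaging [17] with explicit correctors. On $K_0$ let $X=-g_r^{-1}F$, and write $X\phi=\langle\nabla\phi,X\rangle$. All remainders below are uniform on $K_0$. By (4.6),
$$X=-Jx+rA[x]Jx+o(r).$$
Note that differentiation along $Jx$ is $\partial/\partial\alpha$.

The function $V(x)=D_{h_r}(0,x)$ has gradient $g_r(x)x$. Therefore
$$XV=-\langle F,x\rangle=-r^2P-\kappa r^3\|x\|^4. \tag{4.9}$$

Let $q(\alpha)=\frac12\int_\alpha^{\alpha+\pi}p$, so that $q'=-p$ and $q(\alpha+\pi)=-q(\alpha)$. For $U(x)=\rho q(\alpha)$ we obtain
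$$XU=P+r\psi+o(r),\qquad \psi:=A[\rho e+w,\ \rho f,\ qe+q'f]. \tag{4.10}$$
We average $\psi$ over $\alpha$, keeping $\rho$ and $w$ fixed. The part containing $w$ changes sign under $\alpha\mapsto\alpha+\pi$, so its mean is zero. Since $\frac d{d\alpha}A[e,e,e]=3A[e,e,f]$, integration by parts gives
$$\frac1{2\pi}\int_0^{2\pi}\psi\,d\alpha=\frac{\rho^2}{2\pi}\int_0^{2\pi}q'\Big(A[e,f,f]-\frac13A[e,e,e]\Big)d\alpha=\kappa\rho^2 .$$
Hence $U_1=\int_0^\alpha(\psi-\kappa\rho^2)\,d\alpha'$ is periodic in $\alpha$, and defines a smooth function on $\{\rho>0\}$. It does not depend on $r$, and
$$XU_1=\kappa\rho^2-\psi+o(1). \tag{4.11}$$

Put $W=V+r^2U+r^3U_1$. Relations (4.9)–(4.11) give
$$W=\tfrac12\|x\|^2+o(1),\qquad XW=\kappa r^3\big(\rho^2-\|x\|^4+o(1)\big). \tag{4.12}$$

Let $\Pi x=w$ and $Y=\frac12\|\Pi\nabla h_r\|^2$. The derivative of $\nabla h_r$ along $X$ is $-F$, and $\Pi F=\kappa r^3\|x\|^2w$. Consequently,
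$$Y=\tfrac12\|w\|^2+o(1),\qquad XY=-\kappa r^3\big(\|x\|^2\|w\|^2+o(1)\big). \tag{4.13}$$
When $n=2$, we simply have $Y=0$.

*Step 5: the invariant set.* Define
$$K=\{x\in K_0:\ \tfrac18\le W(x)\le2,\ \ Y(x)\le\tfrac1{32}\}.$$
On $K$ we have $\frac14-o(1)\le\|x\|^2\le4+o(1)$ and $\rho^2\ge\frac3{16}-o(1)$. For small $r$, the set $K$ is therefore a compact subset of the interior of $K_0$, and it contains a neighborhood of $e_1$. By (4.12) and (4.13), at points of $K$ we have

- $XW\ge\kappa r^3(\frac18-o(1))$ where $W=\frac18$;
- $XW\le-\kappa r^3(12-o(1))$ where $W=2$;
- $XY\le-\kappa r^3(\frac1{64}-o(1))$ where $Y=\frac1{32}$.

Fix $r$ so small that these signs are strict and the conclusions of Steps 2 and 3 hold. Let $\phi$ be any of the functions $\frac18-W$, $W-2$, $Y-\frac1{32}$. By compactness there is $\delta>0$ such that $X\phi\le-\delta$ on $K\cap\{\phi\ge-\delta\}$.

Take $x$, $t$ and $x^+$ as in (4.5), with $\epsilon$ small. Then $x^+\in K_0$ and, by uniform continuity of $\nabla\phi$,
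$$\phi(x^+)\le\phi(x)+t\big(X\phi(x)+\delta/2\big).$$
If $\phi(x)\ge-\delta$, this gives $\phi(x^+)\le\phi(x)\le0$. If $\phi(x)<-\delta$, it gives $\phi(x^+)\le0$ because $t\le\epsilon$ is small. Hence $x^+\in K$. $\square$

The solution set is closed and does not meet $K$, so it is at a positive distance from $K$. We now check that the algorithm satisfies the hypothesis of (4.5).

**Proposition 4.2.** *Let $h$, $T$ and $K$ be as in Theorem 4.2, and let $d$ satisfy (D1) with $g=\nabla^2h$. There are $\lambda_*,\eta_*>0$ such that, whenever $x^0\in K$ and all $\lambda_k\ge\lambda_*$:*

i) *the exact run exists, is unique and stays in $K$;*

ii) *if (D2) holds and all $\eta_k\le\eta_*$, every run stays in $K$.*

*Proof.* Write $a=x^{k-1}\in K$, $b=x^k$, $t=1/\lambda_k$ and $M=\sup\|T\|$.

i) There are $\delta_0,m_0>0$ such that $b\in C$ and $\nabla_1^2d(b,a)\succeq m_0I$ whenever $a\in K$ and $\|b-a\|\le\delta_0$. Convexity of $d(\cdot,a)$ then gives
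$$\|\nabla_1d(b,a)\|\ge m_0\min\{\|b-a\|,\delta_0\}\qquad\forall b\in C.$$
For small $t$, every solution of $\nabla_1d(b,a)+tT(b)=0$ thus satisfies $\|b-a\|\le tM/m_0$. A solution exists by the implicit function theorem and compactness of $K$. It is unique, because for small $t$ the left side is strongly monotone in $b$ on the ball $\|b-a\|\le\delta_0$. Taylor's formula gives
$$g(a)(b-a)=-tT(a)+O(t^2),$$
uniformly in $a\in K$, and (4.5) applies.

ii) Taking $c=a$ in (2.1), we find
$$\gamma H_k\le\langle\nabla_1d(b,a),b-a\rangle\le\big(tM+\eta_k\sqrt{H_k}\big)\sqrt{\theta H_k}.$$
If $\eta_*\sqrt\theta\le\gamma/2$, then $\sqrt{H_k}=O(t)$ and $\|b-a\|=O(t)$. Hence $g(a)(b-a)=-tT(a)+O(t^2+\eta_*t)$, and (4.5) applies when $t$ and $\eta_*$ are small. $\square$

**Remark 4.1.** Under (D2), this problem has no Minty solution. Otherwise (4.1) would give $H_k\to0$, and so $T(x^k)\to0$, for an exact run in $K$ with constant $\lambda_k$.

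Moreover, a solution $x^*$ with $T(x^*)\ne0$ would be a Minty solution, because $\langle T(x^*),x-x^*\rangle>0$ on the open set $C$. So all solutions are zeros of $T$. If $C$ is bounded and $R$ is large, the solution set is therefore the intersection of $\overline C$ with a convex cylinder, which can be made arbitrarily thin. For $n=2$ it is a small solid ellipse.

We can now state the main result.

**Theorem 4.3.** *Let $n\ge2$, and assume (D1) and (D2). The following statements are equivalent.*

(a) *For every $T$ satisfying (H), all cluster points of every bounded run solve the (VIP).*

(b) *For every quasimonotone $C^\infty$ mapping with compact support, every exact run with $\lambda_k\equiv1$ that stays in a compact subset of $C$ has at least one cluster point solving the (VIP).*

(c) *$H(x,y)H(y,z)H(z,x)=H(y,x)H(z,y)H(x,z)$ for all $x,y,z\in C$.*

(d) *The kernel of $d$ is a quadric kernel.*

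*Proof.* Theorem 4.1 gives (d)⇒(a), and (a)⇒(b) is immediate.

If (d) fails, take $T$ from Theorem 4.2. By Proposition 4.2, the exact runs for $T/\lambda_*$ with $\lambda_k\equiv1$ and $x^0\in K$ stay in $K$. This proves (b)⇒(d).

Identity (2.2) gives (d)⇒(c).

Finally, assume (c). Fix $z\in C$, and put $\omega(z)=1$ and $\omega(x)=H(z,x)/H(x,z)$ for $x\ne z$. This function is positive and satisfies (4.3). It is continuous, since the quotient tends to $1$ as $x\to z$. For a run as in (b), Proposition 4.1 with $m=N$ gives $\sum H_k<+\infty$. Then $T(x^k)=-\nabla_1d(x^k,x^{k-1})\to0$, and every cluster point is a zero of $T$. Thus (c)⇒(b). $\square$

Condition (c) and the construction of $\omega$ have the form of Kolmogorov's criterion for reversible Markov chains [8].

We say that a distance *has a trap* if Proposition 4.2 i) applies to it.

**Corollary 4.1.** *Let $n\ge2$.*

i) *The logarithmic-quadratic distances of Remark 2.1 have property (a).*

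ii) *If $d$ satisfies (D1) and $g$ is the Hessian of a separable nonquadratic function, then $d$ has a trap. This covers the $\varphi$-divergence proximal distances $\sum_iy_i\varphi(x_i/y_i)+\frac\nu2\|x-y\|^2$ with $\varphi\in C^3$, $\varphi''(1)>0$ and $\nu\ge0$.*

iii) *If $\overline C$ is a polyhedron with at least two facets, every Bregman proximal distance on $C$ satisfying (D1) has a trap.*

iv) *A Bregman proximal distance $d=D_h$ satisfying (D1) and (D2) has property (a) in exactly two cases. Either $C=\mathbb R^n$ and $h$ is quadratic, or $C=\{q>0\}$ is an ellipsoid, with $q$ quadratic, and $h+\sqrt q$ is affine.*

*Proof.* i) The kernel is quadratic.

ii) Let $h(x)=\sum_ih_i(x_i)$, and choose a point where some $h_i'''\ne0$. There (2.3) fails for $e$ parallel to $e_i$ and $f$ parallel to another coordinate vector. The proof of Theorem 4.2 uses only this failure. For a $\varphi$-divergence we have $g(x)=\operatorname{diag}(\varphi''(1)/x_i+\nu)$.

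For iii) and iv), suppose that $d=D_h$ and $h$ is a quadric kernel. If $\sigma=0$, then $\mu$ is affine and $h$ is a polynomial divided by $\mu$. If $\sigma\ne0$, the polynomial $q=(\partial_tQ)^2-2\sigma Q$ does not depend on $t$. In that case $\mu=\sqrt q$, and $h+\sqrt q/\sigma$ is affine.

In both cases $\mu$ vanishes on $\operatorname{bd}(C)$. Otherwise $h$ and $\nabla h$ would have finite limits at a boundary point, and $d(\cdot,y)$ would have a subgradient there, contrary to Definition 2.1.

iii) The nonzero affine function $\mu$ cannot vanish on two facets, so $\sigma\ne0$. Then $q$ vanishes on two hyperplanes, and it is a product $\ell_1\ell_2$ of affine functions. But the Hessian of $\sqrt{\ell_1\ell_2}$ has rank at most one, which contradicts (D1). So $h$ is not a quadric kernel.

iv) If $\sigma=0$, Lemma 2.2 ii) shows that $\operatorname{bd}(C)$ is empty. Then $\mu$ is constant and $h$ is quadratic.

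If $\sigma\ne0$, then $h$ is strongly convex and has at most linear growth, so $C$ is bounded. Thus $q$ has a local maximum in $C$, and so it is concave. It follows that $C=\{q>0\}$ is an ellipsoid. Convexity of $h$ gives $\sigma>0$, and we replace $q$ by $q/\sigma^2$. Conversely, both listed functions are quadric kernels. $\square$

**Remark 4.2.** Theorem 4.2 also applies to explicit methods. Consider
$$\nabla h(y^k)=\nabla h(x^{k-1})-t_kT(z^k),\qquad \nabla h(x^k)=\nabla h(x^{k-1})-t_kT(y^k).$$
The choice $z^k=x^{k-1}$ gives mirror-prox, and $z^k=y^{k-1}$ gives optimistic mirror descent. Since $T$ is bounded and Lipschitz, for $x^{k-1}\in K$ we have $y^k-x^{k-1}=O(t_k)$ and
$$x^k-x^{k-1}=-t_kg(x^{k-1})^{-1}T(x^{k-1})+O(t_k^2).$$
So for all sufficiently small steps, the iterates $x^k$ of both methods stay in $K$ when $x^0\in K$. With the entropy kernel, this covers optimistic multiplicative weights on every simplex with at least three vertices.

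## 5. Rate of convergence

We give two estimates, neither of which needs a Minty solution. The first is global. It applies to quadratic induced distances, which include those singled out in [15, Corollary 5.1].

**Theorem 5.1.** *Assume (D2) with $H(x,y)=\langle G(x-y),x-y\rangle$, where $G$ is symmetric and positive definite. Let $C$ be bounded and $T$ quasimonotone. Put $\Delta^2=\sup_{C\times C}H$ and $\bar\eta^2=\sum_k\eta_k^2$. Then every run satisfies*
$$\min_{1\le k\le N}\ \max_{c\in\overline C}\ \langle u^k,x^k-c\rangle\le\overline\lambda\,\Delta^2\,(2+\sqrt\theta\,\bar\eta)\sqrt{\frac{2(\gamma+\theta\bar\eta^2)}{\gamma^2N}} .$$

*Proof.* We may take $\omega\equiv1$. Since $D^2\le\theta\Delta^2$, we have $E\le\Delta^2(1+\theta\bar\eta^2/\gamma)$. Proposition 4.1 provides $k\le N$ with $H_k\le2E/(\gamma N)$.

As $\sqrt H$ is a metric, $H(c,x^{k-1})-H(c,x^k)\le2\Delta\sqrt{H_k}$. Hence (4.1) gives
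$$\langle u^k,x^k-c\rangle\le\overline\lambda\Delta(2+\sqrt\theta\bar\eta)\sqrt{H_k},$$
and the estimate follows. $\square$

The second estimate is local. It uses a growth condition of the same type as assumption (H4) of [15].

**Theorem 5.2.** *Assume (D1) and (D2), with a quadric kernel, and let $T:\overline C\to\mathbb R^n$ be continuous and quasimonotone. Suppose that a bounded run has a cluster point $\bar x\in C$ such that, for some $\tau>0$,*
$$\|x-\bar x\|\le\tau\|T(x)\|\qquad\text{for all $x$ near }\bar x. \tag{5.1}$$
*Then $x^k\to\bar x$ R-linearly. If $\lambda_k\to0$, the convergence is Q-superlinear.*

*Proof.* By Theorem 4.1 and (5.1), $\bar x$ is an isolated cluster point. A bounded sequence whose steps tend to zero has a connected cluster set, so $x^k\to\bar x$.

Put $s_k=\|x^k-x^{k-1}\|$ and $r_k=\|x^k-\bar x\|$. Near $\bar x$, the function $H$ is comparable to the squared Euclidean distance. Since $\eta_k\to0$, relations (3.1) and (5.1) give, for large $k$,
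$$\frac{u^k}{\lambda_k}=g(\bar x)(x^{k-1}-x^k)+o(s_k),\qquad r_k\le c_1\lambda_ks_k. \tag{5.2}$$
As $s_k\le r_k+r_{k-1}$, the superlinear assertion follows. For the linear one we distinguish two cases.

a) Suppose that $\langle u^k,x^k-\bar x\rangle\ge0$ for all $k$. By (5.2), $r_k=O(\sqrt{H_k})$. Thus (4.1) gives, for large $k$ and some $c_2>0$,
$$H(\bar x,x^{k-1})-H(\bar x,x^k)\ge\frac\gamma2H_k\ge c_2H(\bar x,x^k).$$
So $H(\bar x,x^k)$ decreases geometrically.

b) Suppose that $\langle u^i,\bar x-x^i\rangle>0$ for some $i$. By continuity there is $\delta>0$ such that $\langle T(y),x^k-y\rangle>0$ for all $y$ with $\|y-x^i\|\le\delta$ and all large $k$. Quasimonotonicity gives $\langle u^k,x^k-y\rangle\ge0$ for these $y$, that is, $\langle u^k,x^k-x^i\rangle\ge\delta\|u^k\|$.

With $v=\bar x-x^i$, it follows that $\langle u^k,v\rangle\ge\frac\delta2\|u^k\|$ for large $k$. By (5.2), there is $c_3>0$ such that
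$$\langle g(\bar x)v,\,x^{k-1}-x^k\rangle\ge c_3s_k$$
for large $k$. Summation shows that $L_k=\sum_{j>k}s_j$ is finite, and that
$$L_k\le c_4r_k\le c_5s_k=c_5(L_{k-1}-L_k).$$
Hence $L_k$ decreases geometrically, and $r_k\le L_k$. $\square$

## 6. Conclusions, discussion and future research

In dimension at least two, and within the class (D1)–(D2), the Minty assumption can be removed from the cluster point theory of the (IPP) algorithm exactly for quadric kernels. This compares with earlier work as follows.

- The quasimonotone results of [15, 16] treat the main families of proximal distances under one solvability assumption. Theorem 4.1 removes that assumption for bounded runs with quadric kernels, including the logarithmic-quadratic method studied in [5]. Theorem 5.2 does the same for the local rates of [15], for continuous mappings and interior limits.
- For the Bregman method considered in [10], Corollary 4.1 shows that some additional assumption is unavoidable. On an orthant, a box or a simplex of dimension at least two, no smooth nondegenerate choice of kernel removes the need for it.
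- The guarantees for explicit non-Euclidean methods in [6, 14] assume a Minty-type condition or convex-concavity. Remark 4.2 shows that, for entropy and the other smooth nonquadric kernels, quasimonotonicity alone does not suffice.
- Smooth symmetric Bregman distances are known to be quadratic, see [4]. The property that matters here is the weighted symmetry (4.3), which admits the other quadrics as well.

Theorem 4.1 concerns cluster points of bounded runs, and we claim convergence of the whole sequence only under the hypotheses of Theorem 5.2. We leave open whether the characterization extends to kernels that are only strictly convex and $C^1$, and whether the bound of Theorem 5.1 has an analogue for the ellipsoidal kernel.
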